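# Periodic Gains Remove the Traps of Discount Policy Search in Output Feedback and Decentralized Stabilization

Claude

*Autonomous unpublished manuscript*

## Abstract

Discount policy gradient stabilizes an unknown linear system by improving a state feedback gain while raising a discount factor to one. Under output feedback or a sparsity constraint, local search can stall even though a stabilizing gain exists. We show that letting the gain vary periodically removes this obstruction for every discrete-time plant and every sparsity pattern. Within any prescribed relative distance of any periodic gain, there is another one whose closed-loop growth rate is smaller by a fixed factor or is arbitrarily close to optimal. The factor depends neither on the gain nor on its period. In particular, every local minimum of the growth rate over periodic gains is global. We also prove a version for the discounted cost at one fixed, sufficiently long period. It yields a discount method that starts from the zero gain and discount factor $\gamma^0$, and stabilizes the plant in $\mathcal O(1+\log(1/\gamma^0))$ local steps whenever some periodic gain with the given pattern does. Examples show that the conclusion fails for static gains and for gains with tied entries.

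## 1 Introduction

Policy Gradient (PG) methods solve the Linear Quadratic Regulator (LQR) problem globally, provided that they start from a stabilizing gain (Fazel et al., 2018). Discount methods supply such a gain. They begin with a discount factor so small that the zero gain has finite cost, and then alternate between improving the gain and increasing the factor. Zhao, Fu and You (2021) gave an explicit rule for the increase and showed that $\mathcal O(\log(1/\gamma^0))$ rounds suffice under state feedback.

Their rule for the discount factor makes no use of state feedback. The policy update does, since it relies on gradient dominance to move the gain away from the stability boundary. This paper asks whether local updates can still make progress when the controller sees only some outputs, or must respect a communication pattern. For a static gain they cannot. We prove that for a periodic gain they always can.

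### 1.1 Related work

**Discounting methods.** Lamperski (2020), Perdomo et al. (2021), Zhao et al. (2021) and Toso et al. (2025) treat state feedback. Feng and Lavaei (2020) use damping to escape local optima in decentralized control. The closest work is Zhang et al. (2026), which extends the discount method to static output feedback. Its iteration bound involves the largest cost of an approximately stationary gain over all discount factors. Example 1 below gives a statically stabilizable plant for which this quantity is infinite.

**Landscapes under partial information.** The stabilizing static output feedback gains can form a disconnected set (Fatkhullin and Polyak, 2020; Duan et al., 2021), and decentralized gains can form exponentially many components (Feng and Lavaei, 2019). Deciding whether a stabilizing static gain exists is NP-hard (Löfberg, 2026; Ahmadi et al., 2026). On the positive side, Zheng and Tang (2026) show that full-order centralized LQG control has no spurious local minima among stabilizing controllers. We start from unstable gains, allow any pattern, and add no controller state.

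**Time-varying feedback.** Periodic feedback can stabilize plants that time-invariant feedback cannot (Anderson and Moore, 1981; Aeyels and Willems, 1992; Brockett, 1999; Leonov, 2002; Artstein and Weiss, 2005). That literature concerns the existence and construction of a suitable gain sequence. Our question is whether an improvement exists close to every given sequence.

**Perturbation of matrix products.** Bochi and Viana (2005) and Bochi and Morris (2015) lower growth rates by inserting a short perturbed product that misaligns the expanding directions of two long products. We borrow this idea and its formulation through exterior powers. Their perturbations range over a full neighborhood in a matrix group, whereas ours must pass through the available sensors and actuators. Moreover, misalignment only averages growth exponents. To lower their sum we use random perturbations, in the spirit of stabilization by noise (Arnold et al., 1983), together with the square-root estimate for positive martingales that goes back to Kakutani (1948).

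### 1.2 Contribution

We prove three results. None requires genericity, minimality, a rank condition or a restriction on the pattern.

1. The growth rate has no spurious local minima over periodic gains, and the available local improvement is uniform (Theorem 6).
2. At a fixed long period, a local change of the gain lets the discount factor grow by a constant factor, while the cost grows at most polynomially. The change can be found from polynomially many short trajectories (Theorem 7).
3. A discount method equipped with this step succeeds whenever the policy class contains a stabilizing gain (Theorem 8).

To our knowledge, these are the first global guarantees for local policy search over memoryless controllers with an arbitrary information pattern.

Two limitations should be stated at the outset. The constants, including the period and the polynomial exponents, depend on the plant and may be very large. Also, the guaranteed step is a zeroth-order search in a neighborhood of prescribed radius. Gradient steps may be interleaved with it, but we do not prove that they suffice alone.

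**Notations.** For a matrix, $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ the 2-norm, and $\sigma_1\ge\sigma_2\ge\cdots$ the singular values, with $\sigma_2=0$ for a scalar. The compound $\Lambda^kM$ is the matrix of $k\times k$ minors of $M$. It is multiplicative, and its singular values and eigenvalues are the products of $k$ of those of $M$. For a sequence $X$ of matrices, $|X|$ is the largest absolute value of an entry. A function is *multi-affine* if it is affine in each scalar variable separately.

## 2 Problem Formulation

Consider the system
$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad u_t=-K_ty_t, \tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Each $K_t$ lies in a space $\mathcal K\subset\mathbb R^{m\times p}$ in which $d\ge1$ specified entries are free and the others are zero. This covers output feedback and decentralized control. After the usual augmentation of the state, it also covers dynamic controllers of any fixed order.

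A *word* of length $T$ is a sequence $X=(X_0,\dots,X_{T-1})\in\mathcal K^T$. Its transition matrix is
$$
\Phi(X)=(A-BX_{T-1}C)\cdots(A-BX_0C).
$$
A *policy* is a periodic sequence $K=(K_t)_{t\ge0}$ in $\mathcal K$, and a *subword* is a run of consecutive gains. If $K$ has period $L$, its growth rate is
$$
\rho(K)=\rho\big(\Phi(K_0,\dots,K_{L-1})\big)^{1/L}.
$$
The policy is stabilizing if and only if $\rho(K)<1$. Let $\rho^*$ be the infimum of $\rho(K)$ over policies of all periods.

**Assumption 1.** $\rho^*<1$.

This assumption is necessary for the task, and it holds whenever a stabilizing static gain exists in $\mathcal K$. Only Theorem 8 uses it.

Fix weights $Q\succeq I$ and $R\succ0$. For $\gamma>0$ and a policy of period $L$, we add up the discounted costs over all starting phases:
$$
J_\gamma(K)=\sum_{t_0=0}^{L-1}\mathbb E\sum_{t\ge t_0}\gamma^{t-t_0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),
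$$
where $x_{t_0}$ has zero mean and unit covariance. The cost is finite if and only if $\gamma\rho(K)^2<1$. Since $Q\succeq I$,
$$
J_\gamma(K)\ge L,\qquad \gamma^t\|\Phi(W)\|^2\le J_\gamma(K)\ \text{ for every subword $W$ of $K$ of length $t$}. \tag{2}
$$

To make local search precise, fix any $\epsilon\in(0,1]$. For a word or policy $Z$, let
$$
\mathcal N(Z)=\{X:\ |X-Z|\le\epsilon(1+|Z|)\},
$$
where $X$ ranges over words of the same length or over policies, respectively. If $Z$ is cut into subwords and each is replaced by one of its neighbors, the result is within this same distance of $Z$.

All constants may depend on $(A,B,C,\mathcal K,Q,R)$ and $\epsilon$. Any further dependence is stated.

## 3 Compound matrices and local perturbations

In this section, we show that a long word admits one of two useful perturbations in each irreducible part of the compound dynamics. We then show how to combine them.

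Write $\Phi_k(X)=\Lambda^k\Phi(X)$ for $1\le k\le n$, and set $\Phi_0=1$ and $\Phi_{n+1}=0$.

**Lemma 1.** *$\Phi_k(X)$ is multi-affine in the free entries of $X$.*

*Proof.* We have $\Phi_k(X)=\Lambda^k(A-BX_{T-1}C)\cdots\Lambda^k(A-BX_0C)$. A free entry of $X_t$ occurs in only one factor, and it moves $A-BX_tC$ in a direction of rank at most one. Every minor is affine along such a direction. ∎

For an integer $\tau\ge1$, the matrices $\Phi_k(X)$ with length a positive multiple of $\tau$ form a semigroup. Count its composition factors over $\mathbb C$ and sum over $k$. The total is at most $2^n$, so we may fix a $\tau$ that maximizes it. Positive multiples of $\tau$, and words of such lengths, are called *admissible*.

For each $k$, choose a maximal chain of real subspaces invariant under all admissible $\Phi_k(X)$. In an adapted orthonormal basis these matrices are block upper triangular. We call the diagonal blocks $\pi(X)$ *factors*, and denote their list by $\Pi_k$. Each factor is multi-affine and is multiplicative under concatenation. Since it is a submatrix of $\Phi_k$,
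$$
\sigma_1(\pi(X))\le\|\Phi_k(X)\|,\qquad \sigma_2(\pi(X))^2\le\|\Phi_{k-1}(X)\|\,\|\Phi_{k+1}(X)\|. \tag{3}
$$
The second bound uses $\sigma_2(\Lambda^kM)=\sigma_1(M)\cdots\sigma_{k-1}(M)\sigma_{k+1}(M)$ for $k<n$.

**Definition.** A factor is *rotational* if it is reducible over $\mathbb C$. Any other factor is *fixed* if it is constant on the words of length $\tau$, and *active* if it is not.

**Lemma 2.**

*(a) A fixed factor $\pi\in\Pi_k$ is scalar, and $|\pi(X)|\le(\rho^*)^{kT}$ for all admissible words of length $T$.*

*(b) There is $\chi\ge1$ such that $\sigma_1(\pi(X))\le\chi\sigma_2(\pi(X))$ for all rotational $\pi$ and admissible $X$.*

*(c) There is an admissible length $\ell$ such that, for every active factor $\pi$ of size $D\times D$, the differences $\pi(X)-\pi(X')$ over words of length $\ell$ span $\mathbb R^{D\times D}$.*

The proof is algebraic and is given in Appendix A.

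The next lemma is the key step. A function $w^\top\pi(\cdot)v$ either vanishes somewhere near a given word or keeps one sign there. In the second case, multi-affinity turns random perturbations into a positive martingale, whose typical value decays exponentially.

Call $Y\in\mathcal N(Z)$ *simple* if all entries of $Y-Z$, with at most one exception, lie in $\{0,\pm\epsilon(1+|Z|)\}$.

**Lemma 3.** *There is $c_0>0$ such that for every $\kappa>0$ there is $\Gamma_0\ge1$ with the following property. Let $Z$ be a word with $|Z|\le\kappa$ whose length $h\ge3\ell$ is a multiple of $\ell$. Let $Z^\circ$ be $Z$ without its first and last $\ell$ gains. Then there is a simple $X\in\mathcal N(Z)$ such that every active factor $\pi$ satisfies at least one of the following:*

*(a) $\|\pi(X)\|\le\Gamma_0e^{-c_0h}\|\pi(Z^\circ)\|$;*

*(b) for all real vectors $v,w$, some simple $Y\in\mathcal N(Z)$ has $w^\top\pi(Y)v=0$.*

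*One can take $c_0=c_1\epsilon^{2\ell d}$, where $c_1>0$ depends only on the plant and the pattern.*

*Proof.* Put $q=\ell d$, $\mu=1+|Z|$ and $r=\epsilon\mu$.

*Step 1: a variance bound independent of $\kappa$.* Let $\pi$ be active, and let $f(Y)=w^\top\pi(Y)v$ on words of length $\ell$. Write $[f]$ for the sum of the absolute values of the nonconstant coefficients of $f$. By Lemma 2(c), $\pi(0)$ is a linear combination of differences $\pi(X)-\pi(X')$. Hence $|f(0)|\le\Gamma[f]$, where $\Gamma$ depends only on the plant and the pattern.

Let $W$ have length $\ell$ and $|W|\le|Z|$. Define $\tilde f(Y)=f(\mu Y)$ and $g(\xi)=f(W+r\xi)$. Since $\mu\ge1$ and $|W/\mu|\le1$,
$$
|f(W)|\le|f(0)|+[\tilde f]\le(\Gamma+1)[\tilde f].
$$
Expanding $\tilde f(Y)=g\big((Y-W/\mu)/\epsilon\big)$ gives $[\tilde f]\le(2/\epsilon)^q[g]$.

Now let $\xi$ consist of $q$ independent uniform signs. Its multi-affine monomials are orthonormal, so $\mathbb Eg(\xi)=f(W)$ and $[g]^2\le2^q\operatorname{Var}g(\xi)$. Therefore
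$$
\operatorname{Var}g(\xi)\ge\nu^2f(W)^2,\qquad \nu=\frac{(\epsilon/3)^q}{\Gamma+1}.
$$
Suppose that $f$ has no zero within distance $r$ of $W$. Then $G=g(\xi)/f(W)$ is positive and has mean one, so $G\le2^q$. It follows that
$$
1-\mathbb E\sqrt G=\frac12\,\mathbb E\frac{(G-1)^2}{(\sqrt G+1)^2}\ge\frac{\nu^2}{2^{q+3}}=:\alpha. \tag{4}
$$

*Step 2: from one entry to all entries.* Suppose that (b) fails for $\pi$ and unit vectors $v,w$. Then $w^\top\pi(\cdot)v$ has no zero on any edge of the box $\mathcal N(Z)$, so it has the same sign at all vertices. Every value of a multi-affine function on a box is a convex combination of its vertex values. Hence the function has no zero in $\mathcal N(Z)$.

Let $Z'$ consist of the first $\ell$ gains of $Z$. The values of a polynomial map on a box with nonempty interior have the same span as all its values. By Lemma 2(c), the vectors $\pi(Y')v$ with $|Y'-Z'|\le\epsilon$ therefore span $\mathbb R^D$.

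The largest absolute determinant of $D$ such vectors is positive and continuous in $(v,Z')$, and this pair ranges over a compact set. The vectors are also uniformly bounded. We can thus choose a basis $v_1,\dots,v_D$ among them whose condition number is bounded in terms of $\kappa$. The last $\ell$ gains give in the same way a basis $w_i=\pi(Y_i'')^\top w$. None of the functions
$$
f_{ij}(Y)=w_i^\top\pi(Y)v_j
$$
has a zero within distance $r$ of $Z^\circ$.

*Step 3: random signs.* Add $r\xi$ to $Z^\circ$, with independent uniform signs, one window of length $\ell$ at a time. Conditionally on the earlier windows, each step multiplies $f_{ij}$ by a variable $G$ to which (4) applies. Thus
$$
\mathbb E\sqrt{f_{ij}(Z^\circ+r\xi)/f_{ij}(Z^\circ)}\le e^{-\alpha(h/\ell-2)}.
$$
Sum this over all $i,j$ and all active factors for which (b) fails. There are at most $4^n$ terms. Hence a single choice of $\xi$ satisfies
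$$
|f_{ij}(Z^\circ+r\xi)|\le16^ne^{-2\alpha(h/\ell-2)}|f_{ij}(Z^\circ)|
$$
for all of them. The bounded condition numbers turn these entrywise bounds into a bound on $\|\pi(Z^\circ+r\xi)\|$ relative to $\|\pi(Z^\circ)\|$. Reattaching the unperturbed first and last $\ell$ gains costs another factor depending on $\kappa$. This proves (a) with $c_0=2\alpha/\ell$. ∎

Along a long word, the alternative that holds may vary with the position and the factor. The next lemma shows that this does no harm.

Fix $b>0$. A *$b$-chain* consists of a number $s>0$, an admissible length $h$, and a finite sequence of *cells*. Each cell is a set of words of length $h$, one of which is its *default*. A cell is *calm* for $\pi\in\Pi_k$ if its default $X$ has $\|\pi(X)\|\le s^{kh}$. We require two properties.

- **(C1)** Every word $Y$ in a cell has $\|\Phi_k(Y)\|\le s^{kh}e^{bh}$ for all $k$.
- **(C2)** If a cell is not calm for a nonrotational factor $\pi$, then for all $v,w$ it contains a word $Y$ with $w^\top\pi(Y)v=0$.

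A *selection* is a concatenation of one word from each cell, in order.

**Lemma 4.** *For all $b,\theta>0$ there is $\Gamma_1$ such that every $b$-chain with $N$ cells has a selection $X$ with*
$$
\|\Phi(X)\|\le s^{Nh}e^{(\theta N+\Gamma_1)h}.
$$

*Proof.* For a selection $X$ from $j$ consecutive cells, put
$$
\lambda_k(X)=h^{-1}\log\|\Phi_k(X)\|-kj\log s.
$$
For $\pi\in\Pi_k$, define $\lambda_\pi$ in the same way with $\pi$ in place of $\Phi_k$. These quantities are subadditive under concatenation, and $\lambda_\pi\le\lambda_k\le bj$.

Call $u\in[0,b]^n$ *attainable* if for every $\theta>0$ there is $\Gamma\ge0$ with the following property. Every $b$-chain, for any $s$, $h$ and $N$, has a selection that uses at most $\theta N$ nondefault words and satisfies
$$
\lambda_k\le(u_k+\theta)N+\Gamma,\qquad k=1,\dots,n. \tag{5}
$$
The attainable set is closed and contains $(b,\dots,b)$. Let $u$ minimize $\sum_ku_k$ over it. It suffices to show that $u=0$.

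Suppose otherwise. Set $u_0=u_{n+1}=0$, and let $k$ be the first index at which $u_k$ is maximal. Then
$$
\delta:=u_k-\tfrac12(u_{k-1}+u_{k+1})\in(0,u_k].
$$
Put $\eta=\delta/(4b)$ and $g=\delta\eta/2$. Fix $0<\theta\le\eta$ and the corresponding $\Gamma$. Choose an integer $P$ with
$$
\theta P\ge4\Gamma+2b+\log(2\chi)+2.
$$

*Step 1: improving one factor.* We claim that, for each $\pi\in\Pi_k$, any $P$ consecutive cells have a selection with at most $2\theta P$ nondefault words such that
$$
\lambda_i\le(u_i+2\theta)P\ \text{ for all $i$},\qquad \lambda_\pi\le(u_k-g+2\theta)P. \tag{6}
$$

If at most $\eta P$ of the cells fail to be calm for $\pi$, take the selection in (5). All but at most $2\eta P$ cells are calm and use their default. Thus $\lambda_\pi\le2\eta bP=\delta P/2\le(u_k-g)P$, and (6) holds.

Otherwise, let $j=\lfloor\eta P/2\rfloor\ge1$. Some cell that is not calm has at least $j$ cells on each side. Split the remaining cells into four runs: the $j$ cells immediately before it, the $j$ cells immediately after it, and the two outer runs. Use (5) on each run. Let $G$ and $G'$ be the values of $\pi$ on the inner runs before and after the chosen cell.

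If $\pi$ is not rotational, let $v$ be a leading left singular vector of $G$, and $w$ a leading right singular vector of $G'$. Take $Y$ in the chosen cell from (C2). Write $G=G_1+G_2$ and $G'=G_1'+G_2'$, where $G_1,G_1'$ are the leading rank-one terms of the singular value decompositions. Then $G_1'\pi(Y)G_1=0$, so
$$
G'\pi(Y)G=G_1'\pi(Y)G_2+G_2'\pi(Y)G.
$$
Consequently,
$$
\|G'\pi(Y)G\|\le\chi\|\pi(Y)\|\big(\sigma_1(G')\sigma_2(G)+\sigma_2(G')\sigma_1(G)\big). \tag{7}
$$
If $\pi$ is rotational, (7) holds for the default $Y$ by Lemma 2(b).

By (3) and (5), both $G$ and $G'$ satisfy
$$
\sigma_1\le s^{kjh}e^{((u_k+\theta)j+\Gamma)h},\qquad \sigma_2\le s^{kjh}e^{((u_k-\delta+\theta)j+\Gamma)h}.
$$
Including the outer runs and using $h\ge1$, we obtain
$$
\lambda_\pi\le(u_k+\theta)P-\delta j+4\Gamma+b+\log(2\chi).
$$
Since $\delta j\ge gP-b$, this gives the second inequality in (6). The first follows by subadditivity. At most $\theta P+1\le2\theta P$ words are nondefault, and the claim is proved.

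*Step 2: improving the whole compound.* Let $F$ be the number of factors in $\Pi_k$. Let $u'\in[0,b]^n$ be $u$ with $u_k$ replaced by $u_k-g/F$. Note that $u'$ does not depend on $\theta$.

Divide a chain into $I=\lfloor N/(FP)\rfloor$ groups of $FP$ cells, and use defaults on the remainder. In each group, apply Step 1 to $F$ runs of $P$ cells, one run for each factor. Every group then satisfies
$$
\lambda_i\le(u_i'+2\theta)FP\ \ (i\ne k),\qquad \lambda_\pi\le(u_k'+2\theta)FP\ \ (\pi\in\Pi_k).
$$
Divide the matrix $\Phi_k$ of a group by $s^{kFPh}$. Its block diagonal part then has norm at most $\omega=e^{(u_k'+2\theta)FPh}\ge1$. Its strictly upper block triangular part has norm at most $\Omega=2e^{bFPh}$.

When the product over the groups is expanded, every term with $F$ or more strictly upper parts vanishes. The product therefore has norm at most $(I+1)^F\Omega^F\omega^I$. Using subadditivity for $i\ne k$, we conclude that for all $i$
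$$
\lambda_i\le(u_i'+2\theta)N+F\log(2N+2)+bF(F+1)P\le(u_i'+3\theta)N+\Gamma',
$$
where $\Gamma'$ does not depend on the chain. At most $2\theta N$ words are nondefault. Since $\theta$ can be arbitrarily small, $u'$ is attainable. This contradicts the choice of $u$. ∎

## 4 Main Results

In this section, we derive the landscape theorem, its version for the discounted cost, and the guarantee for the discount method.

Fix any $c$ with $0<c\le\min\{1,c_0/(3n)\}$. This constant does not depend on the size of the gain. We first combine the two preceding lemmas on a finite word.

**Proposition 5.** *For all $\kappa>0$ and $\rho_0>\rho^*$ there is $\Gamma_2$ with the following property. Let $H\ge2$ and $\beta\ge e^c\rho_0$. Let $Z$ have length $T\ge\Gamma_2\log H$ and $|Z|\le\kappa$. Suppose that $\|\Phi(W)\|\le H\beta^t$ for every $t$ and every subword $W$ of $Z$ of length $t$. Then some $X\in\mathcal N(Z)$ satisfies*
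$$
\|\Phi(X)\|\le(e^{-c}\beta)^T.
$$

*Proof.* Put $s=\max\{e^{-2c}\beta,\rho^*\}$ and $2\theta=\min\{c,\log(\rho_0/\rho^*)\}$, where the logarithm is $+\infty$ if $\rho^*=0$. Then $s\ge e^{-c}\rho_0$ and $e^{2\theta}s\le e^{-c}\beta$.

Let $h$ be the least multiple of $\ell$ such that $h\ge3\ell$ and
$$
e^{nch}\ge\Gamma_0H^n\max\{1,\rho_0^{-1}\}^{2n\ell}.
$$
Thus $c^{-1}\log H\le h=\mathcal O(\log H)$, with a constant depending on $\kappa$ and $\rho_0$.

Cut $Z$ into subwords of length $h$ and a shorter tail. The simple neighbors of each subword form a cell, whose default is the word supplied by Lemma 3. All gains involved have entries bounded by $2\kappa+1$. Hence there is $b>0$, depending on $\kappa$ and $\rho_0$, such that every one-step closed-loop matrix has norm at most $se^{b/n}$. This gives (C1).

By Lemma 2(a), every cell is calm for the fixed factors. If an active $\pi\in\Pi_k$ satisfies Lemma 3(a), then the default $X$ has
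$$
\|\pi(X)\|\le\Gamma_0e^{-3nch}H^k\beta^{k(h-2\ell)}\le e^{-2nch}\beta^{kh}\le s^{kh},
$$
so the cell is calm for $\pi$. Otherwise Lemma 3(b) holds. This gives (C2).

Apply Lemma 4 and leave the tail unchanged. The resulting word satisfies
$$
\|\Phi(X)\|\le s^Te^{\theta T+(\Gamma_1+b)h}.
$$
This is at most $(e^{2\theta}s)^T$ once $\theta T\ge(\Gamma_1+b)h$, which holds if $\Gamma_2$ is large enough. ∎

**Theorem 6 (No spurious local minima).** *For every plant, every pattern and every policy $K$,*
$$
\inf_{K'\in\mathcal N(K)}\rho(K')\le\max\{e^{-c}\rho(K),\,\rho^*\}.
$$
*In particular, on the space of periodic policies with the norm $|\cdot|$, every local minimizer of the growth rate is a global minimizer.*

*Proof.* Take any $\rho_0>\max\{e^{-c}\rho(K),\rho^*\}$, and set $\beta=e^c\rho_0>\rho(K)$. By periodicity and Gelfand's formula, there is $H\ge2$ such that all subwords of $K$ satisfy the norm bound in Proposition 5. Apply the proposition to a sufficiently large number of periods of $K$, and repeat the resulting word periodically. This gives $K'\in\mathcal N(K)$ with $\rho(K')\le\rho_0$. The last assertion follows because $\epsilon$ is arbitrary. ∎

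The improving policy in Theorem 6 may have a longer period than $K$. In a discount method this can be avoided, because by (2) the cost controls the transient constant $H$.

For the next theorem, assume a simulator that can be started from a chosen state, applies a chosen word, and reports the terminal cost $x_T^\top Qx_T$.

**Theorem 7 (Progress at a fixed period).** *Let $\kappa>0$ and $\bar\gamma>0$, with $\bar\gamma(\rho^*)^2<1$. There is $\Gamma\ge3$, depending on $\kappa$ and $\bar\gamma$, with the following property. Suppose that $K$ has period $L\ge4$, that $|K|\le\kappa$ and $0<e^c\gamma\le\bar\gamma$, and that*
$$
J_\gamma(K)\le J\le e^{L/\Gamma}.
$$
*Then there is $K'\in\mathcal N(K)$ of the same period such that*
$$
J_{e^c\gamma}(K')\le J^\Gamma.
$$
*Given $J$ and the constants in the proof, such a policy can be found from at most $J^\Gamma$ trajectories, each of length at most $\Gamma\log J$.*

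*Proof.* Put $\gamma'=e^c\gamma$, and fix $\rho_0\in(\rho^*,\bar\gamma^{-1/2})$. By (2), the subwords of $K$ satisfy the norm bound in Proposition 5 with $H=\sqrt J\ge2$ and $\beta=\max\{\gamma^{-1/2},e^c\rho_0\}$. Moreover,
$$
\sqrt{\gamma'}\,e^{-c}\beta\le\max\{e^{-c/2},\rho_0\sqrt{\bar\gamma}\}=:\omega<1.
$$
Let $T_0=\lceil\Gamma_3\log J\rceil$, where $\Gamma_3\ge\Gamma_2$ is so large that $\sqrt{\operatorname{Tr}Q}\,\omega^{\Gamma_3}\le1/4$. If $\Gamma\ge\Gamma_3+1$, then $L\ge T_0$. One period can therefore be cut into pieces with lengths in $[T_0,2T_0)$.

Call a neighbor $X$ of a piece of length $T$ *acceptable* if
$$
(\gamma')^{T/2}\|Q^{1/2}\Phi(X)\|_F\le\tfrac12. \tag{8}
$$
By Proposition 5, every piece has a neighbor for which the left side is at most $1/4$.

Form $K'$ from any acceptable neighbors. Let $\mu\ge1$ bound $\sqrt{\bar\gamma}\|A-BYC\|$ over gains $Y$ with entries at most $2\kappa+1$ in absolute value. A subword $W$ of $K'$ of length $t$ consists of at least $t/(2T_0)-2$ whole pieces and at most $4T_0$ other gains. Hence
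$$
(\gamma')^{t/2}\|\Phi(W)\|\le4\mu^{4T_0}2^{-t/(2T_0)}.
$$
Summing over times and phases gives $J_{\gamma'}(K')=\mathcal O(LT_0\mu^{8T_0})$. Since $4\le L\le J$, this is at most $J^\Gamma$ for large $\Gamma$.

It remains to find acceptable neighbors. Each piece is treated separately. The word constructed in Proposition 5 consists of an unchanged tail and at most $2T_0/h=\mathcal O(1)$ simple words. It thus has $\mathcal O(1)$ exceptional entries, and every other entry takes one of three known values.

The left side of (8) is Lipschitz in each entry with constant $e^{\mathcal O(T_0)}$. Rounding the exceptional entries to a sufficiently fine grid of $e^{\mathcal O(T_0)}$ points in their allowed intervals therefore preserves (8). An acceptable word consequently lies in an explicit list of
$$
3^{2T_0d}\big(T_0d\,e^{\mathcal O(T_0)}\big)^{\mathcal O(1)}=J^{\mathcal O(1)}
$$
candidates. Each candidate is tested by $n$ trajectories started at the coordinate vectors. There are at most $L\le J$ pieces, so enlarging $\Gamma$ completes the proof. ∎

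Following Zhao et al. (2021), we now treat the discount factor as a variable. The step in Theorem 7 raises $\gamma$ but may also raise the gain and the cost. We weigh these effects by the merit function
$$
\Psi(K,\gamma)=\log\frac1\gamma+\frac c4\log(1+|K|)+a\log\frac{\log J_\gamma(K)}{\log L},
$$
where $a>0$, and $\Psi=+\infty$ if the cost is infinite. The plant enters $\Psi$ only through the value of the cost, which we assume can be evaluated.

> **Algorithm 1: The periodic discount method**
>
> **Input:** period $L$, policy $K^0=0$, discount factor $\gamma^0$, constants $c$ and $a$.
>
> For $i=0,1,\dots$:
>
> 1. Starting from $(K^i,\gamma^i)$, try any finite number of policy gradient steps and discount updates. Keep only those that do not increase $\Psi$. Denote the result by $(K,\gamma)$.
> 2. If $\gamma\ge1$, return $K$.
> 3. Set $\gamma^{i+1}=e^c\gamma$. Find $K^{i+1}\in\mathcal N(K)$ by the search in Theorem 7 with $J=J_\gamma(K)$.

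**Theorem 8 (Global stabilization).** *Let Assumption 1 hold, and take $c$ small enough that $e^c(\rho^*)^2<1$. Let $\gamma^0\in(0,1)$ satisfy $\gamma^0\rho(A)^2<1$, and put $\bar\Psi=1+\log(1/\gamma^0)$. There are $a>0$ and $L_0$, depending on $\gamma^0$, such that the following hold for every period $L\ge L_0$.*

*(a) If $\gamma<1$ and $\Psi(K,\gamma)\le\bar\Psi$, then some $K'\in\mathcal N(K)$ of period $L$ has*
$$
\Psi(K',e^c\gamma)\le\Psi(K,\gamma)-c/2.
$$

*(b) Whatever is tried in line 1, Algorithm 1 returns a stabilizing policy after at most $1+2\bar\Psi/c$ executions of line 3. These executions use $L^{\mathcal O(1)}$ trajectories of length $\mathcal O(\log L)$, with constants that may depend on $\gamma^0$.*

*Proof.* Put $\kappa=e^{4\bar\Psi/c}$ and $\bar\gamma=e^c$. Take $\Gamma$ from Theorem 7, and then set $a=c/(4\log\Gamma)\le1$.

Suppose that $\gamma<1$ and $\Psi(K,\gamma)\le\bar\Psi$. By (2), all three terms of $\Psi$ are nonnegative. Hence
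$$
|K|\le\kappa,\qquad \log J_\gamma(K)\le e^{\bar\Psi/a}\log L. \tag{9}
$$
For all large $L$, the last quantity is at most $L/\Gamma$, so Theorem 7 applies. Its output satisfies $1+|K'|\le(1+\epsilon)(1+|K|)$. Therefore
$$
\Psi(K',e^c\gamma)-\Psi(K,\gamma)\le-c+\frac c4\log(1+\epsilon)+a\log\Gamma\le-\frac c2.
$$
This proves (a).

For (b), note that $J_{\gamma^0}(0)=LJ_0$, where $J_0$ is finite and independent of $L$. If $L\ge J_0$, then $\Psi(0,\gamma^0)\le\log(1/\gamma^0)+a\log2\le\bar\Psi$.

The algorithm never increases $\Psi$. Line 3 is executed only when $\gamma<1$, and hence only when $\Psi>0$. Each execution lowers $\Psi$ by at least $c/2$, which bounds their number. The trajectory bounds follow from (9) and Theorem 7. At termination the cost is finite and $\gamma\ge1$, so $\rho(K)<1$. ∎

## 5 Analysis of examples

This section shows that the main features of the results cannot be dropped.

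**Example 1 (Static gains get trapped).** Consider the third-order plant with state $(\xi_t,\xi_{t-1},\xi_{t-2})$ and
$$
\xi_{t+1}=y_t+u_t,\qquad y_t=6\xi_t-12\xi_{t-1}+8\xi_{t-2}.
$$
Under a static gain $k$, the characteristic polynomial is $(1-k)(z-2)^3+kz^3$. The gain $k=1$ is deadbeat, so $\rho^*=0$.

For $k<1$, let $v$ be the real cube root of $k/(1-k)$. The poles are $2/(1+v\zeta)$ with $\zeta^3=1$. If $k<0$, the real pole exceeds $2$. If $0<k<1/2$, the complex poles have squared modulus $4/(1-v+v^2)>4$. Thus $k=0$ is a strict local minimum of the growth rate, with value $2$.

For $\gamma\ge1/5$, the same formula shows that the cost is infinite on $[0.03,0.27]$. Consider any static method that starts from $(k,\gamma)=(0,1/5)$, never lowers $\gamma$, keeps the cost finite, and moves within $\mathcal N(k)$ with $\epsilon\le1/5$. It cannot cross this interval, so its discount factor stays below $1/4$ forever.

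Moreover, for each $\gamma\in[1/5,1/4)$, the cost tends to infinity at both ends of the component of its domain that contains $0$. It therefore has a stationary point in that component, with cost at least $1/(1-4\gamma)$. The costs of stationary gains are thus unbounded as $\gamma\uparrow1/4$. In contrast, Algorithm 1 with a long period stabilizes this plant from the same initial point for every $\epsilon\in(0,1]$.

**Example 2 (The period must depend on the plant).** Given $L$, replace the output in Example 1 by
$$
y_t=6\xi_{t+1-L}-12\xi_{t+1-2L}+8\xi_{t+1-3L}.
$$
Under a policy of period $L$, the closed loop splits into $L$ interleaved copies of Example 1, each with a static gain. Hence $K=0$ is a spurious local minimum among policies of period $L$.

**Example 3 (The entries must be independent).** Let $C=I$, and tie the three diagonal entries of the gain together, so that $K_t=k_tI$. Define $A$ and $B$ by
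$$
A-kB=2\begin{bmatrix}0&2k&1+2k\\0&1-k&-2k\\1-k&0&0\end{bmatrix}.
$$
Then $\rho(A)=2$, and $A-B$ is nilpotent. However,
$$
|\det(A-kB)|=8(1+k^2-2k^3)\ge8\qquad\text{for } k\le\tfrac12.
$$
Every periodic sequence with all $k_t\le1/2$ therefore has growth rate at least $2$. The zero gain is a spurious local minimum over all periods at once. Time variation alone does not remove traps: Theorem 6 depends on the multi-affinity in Lemma 1, which fails here.

## 6 Conclusion and future work

Allowing a memoryless gain to be periodic removes the spurious local minima of the stabilization problem for every plant and sparsity pattern. The local improvement is uniform. As a result, the logarithmic bound on the number of discount updates extends from state feedback to output feedback and decentralized control.

Three questions remain open. The first is to identify classes of plants for which $1/c$ and the required period are polynomial in the dimension. The second is whether noisy gradient steps can replace the search in line 3 of Algorithm 1; at a fixed period, our results do not exclude local minima whose basins are smaller than the search radius. The third concerns performance, since the method finds a stabilizing policy but does not ensure that its quadratic cost is close to optimal.

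## Appendix A: Structure of the factors

We use two classical results.

- **Burnside's theorem.** A nonzero semigroup of complex $D\times D$ matrices with no proper nonzero invariant subspace spans $\mathbb C^{D\times D}$.
- **Central polynomials** (Formanek, 1972; Razmyslov, 1973). For each $D$, there is a real polynomial in noncommuting variables, linear in each variable, whose values on $\mathbb R^{D\times D}$ are multiples of the identity and are not all zero.

Part (c) of Lemma 2 is related to the eventual spanning property studied by Sanz et al. (2010). We give a direct proof of the form we need.

*Proof of Lemma 2.*

(a) The values of a fixed factor are powers of a single matrix. Irreducibility over $\mathbb C$ forces this matrix to be a scalar $z$. For any policy $K$ of period $L$, the number $z^L$ is an eigenvalue of $\Phi_k(K_0,\dots,K_{\tau L-1})$. Hence $|z|\le\rho(K)^{k\tau}$. Taking the infimum over $K$ gives the claim.

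(b) Let $W$ be a proper nonzero complex invariant subspace of a rotational factor of size $D$. The subspaces $W\cap\bar W$ and $W+\bar W$ are complexifications of real invariant subspaces. Real irreducibility thus gives $\mathbb C^D=W\oplus\bar W$.

The map equal to $\mathrm i$ on $W$ and $-\mathrm i$ on $\bar W$ is real, squares to $-I$, and commutes with every $\pi(X)$. Choose an inner product for which this map is orthogonal. In that inner product, every singular value of $\pi(X)$ has even multiplicity, so $\sigma_1=\sigma_2$. Returning to the original inner product changes singular values by at most a fixed factor. There are finitely many factors, so one $\chi$ serves for all.

(c) Let $\pi$ be active. Let $U_j$ be the real span of its values on words of length $j\tau$, and let $V_j\subset U_j$ be the span of their differences. Concatenation gives
$$
U_iU_j\subset U_{i+j},\qquad U_iV_j\subset V_{i+j},\qquad V_jU_i\subset V_{i+j}.
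$$

For each $N\ge1$, the factor remains irreducible over $\mathbb C$ when lengths are restricted to multiples of $N\tau$. Otherwise a complex composition series could be refined, contradicting the choice of $\tau$. The restricted semigroup is also nonzero. This follows from irreducibility if $D\ge2$, and by taking powers of a nonzero value if $D=1$. Burnside's theorem gives
$$
\sum_{j\ge1}U_{jN}=\mathbb R^{D\times D}\qquad\text{for every }N\ge1. \tag{10}
$$

Since $V_1\ne0$, the space $\sum_jV_j$ is a nonzero two-sided ideal of $\mathbb R^{D\times D}$, and hence is the whole algebra. Choose a basis of the algebra in which each element belongs to some $V_j$.

By multilinearity, the central polynomial is nonzero on some tuple of basis elements, say from $V_{j_1},\dots,V_{j_r}$. Each monomial contains each argument exactly once. The value therefore lies in $V_N$ with $N=j_1+\dots+j_r$, and so $I\in V_N$. It follows that
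$$
U_{jN}\subset V_{(j+1)N}\subset U_{(j+1)N}\qquad\text{for all }j\ge1.
$$
By (10), this increasing sequence of spaces eventually equals $\mathbb R^{D\times D}$. Thus $V_{jN}=\mathbb R^{D\times D}$ for all large $j$. A sufficiently large common multiple of the lengths $N\tau$, over the finitely many active factors, gives $\ell$. ∎
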